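# Optimal correlation transfer in stochastically driven oscillators over long and short time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled neural oscillators that receive correlated noise produce correlated spike counts. Abouzeid and Ermentrout computed this output correlation over long and short windows, and compared it along a family of shifted sinusoidal phase resetting curves (PRCs). We ask how much can be gained by allowing every smooth PRC, for two identical phase oscillators in the limit of weak white noise with input correlation $c$. We bound the correlation over any fixed window of noninteger length in terms of the long-window correlation, with equality only for shifted sinusoids. These curves are therefore exactly optimal whenever the prescribed long-window correlation is at least $1-\sqrt{1-c^2}$. The pure sinusoid also maximizes the phase order parameter at every $c$. For spike counts over short windows, however, sinusoids can be far from the best. At any prescribed long-window correlation, an explicit positive (type I) pulse is optimal to within $O(T^{1/3})$ over a window of $T$ periods. As $c\to1$, pulses reach output correlation $1/2$ over windows of order $1-c$, which is best possible, whereas sinusoids need windows of order $\sqrt{1-c}$. Finally, at a fixed window the least possible loss of correlation is of order $\sqrt{(1-c)|\log(1-c)|}$ as $c\to1$, and we find its sharp constant, both over all PRCs and over type I PRCs.

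---

Neurons that share part of their input tend to fire together even when no synapse connects them [1, 2]. How much of the input correlation reaches a downstream cell depends on the dynamics of the neurons and on the time over which their spikes are counted. For a regularly firing neuron under weak noise, the relevant dynamics are summarized by the phase resetting curve (PRC) [3]. We call a PRC type I if it is nonnegative and type II if it takes both signs. The standard examples are $1-\cos$ and $-\sin$.

The stationary density of the phase difference under partially shared noise was found by Nakao, Arai and Kawamura [4] and by Marella and Ermentrout [5]. The latter showed that it is more sharply peaked for the standard type II curve. Barreiro, Shea-Brown and Thilo [6] discovered that the ranking reverses when spikes are counted over long windows. Abouzeid and Ermentrout [7] then gave weak-noise formulas for the long-window correlation $\rho_\infty$ and the fixed-window correlation $\rho_T$ at any input correlation $c$. They evaluated both along a family of shifted sinusoids joining the two standard curves. Later studies treated conductance-based models [8] and heterogeneous cells [9].

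Optimal PRCs have been sought for a different quantity, the Lyapunov exponent under identical inputs. With constraints on amplitude and smoothness, the optimum is nearly sinusoidal for weak Gaussian noise [10] and approaches a sawtooth for strong impulses [11]. We know of no corresponding result for spike counts at general $c$. Here we ask how large the two correlations of [7] can be made together, with no bound on the derivatives of the PRC. Throughout, the oscillators are identical, time is measured in periods, and the weak-noise limit is taken before any optimization.

In Section I we recall the model and solve two families of examples. In Section II we prove our main inequality: the phase difference is never more concentrated than a wrapped Cauchy variable whose density has the same peak. This gives the exact maximum of $\rho_T$ at every attainable $\rho_\infty\ge1-\sqrt{1-c^2}$. In particular, no curve in the family of [7] can be improved on one time scale without a loss on the other. In Section III the same method shows that the pure sinusoid maximizes the order parameter.

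In Section IV we allow any value of $\rho_\infty$ and consider short windows. We show that positive pulses are optimal up to an error $O(T^{1/3})$, and that they can have $\rho_T$ near one when every shifted sinusoid has $\rho_T$ near zero. In Section V we fix the window and find the sharp asymptotics of the smallest possible $1-\rho_T$ as $c\to1$.

## I. Noisy oscillators

By a PRC we mean a smooth, real, nonconstant function $\Delta$ of period one. As in [7], we consider

$$
d\theta_i=dt+\sigma\Delta(\theta_i)\,dW_i,\qquad i=1,2,
$$

read in the Itô sense, where $W_1,W_2$ are standard Brownian motions with correlation $c\in(0,1)$. The phases modulo one are in a stationary state. The spike count over $[0,T]$ is the net number of completed cycles, $n_i=\lfloor\theta_i(T)\rfloor-\lfloor\theta_i(0)\rfloor$. We define

$$
\rho_T=\lim_{\sigma\to0}\operatorname{Cor}[n_1,n_2]\quad(T\notin\mathbb Z),\qquad
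\rho_\infty=\lim_{\sigma\to0}\lim_{T\to\infty}\operatorname{Cor}[n_1,n_2].
$$

The phase difference $\phi=\theta_2-\theta_1$ is taken in $[-\frac12,\frac12]$, and unmarked integrals are over this interval. The normalized autocorrelation of the PRC is

$$
g(\phi)=\frac{\int\Delta(\theta)\Delta(\theta+\phi)\,d\theta}{\int\Delta(\theta)^2\,d\theta}=\sum_{k\in\mathbb Z}p_ke^{2\pi ik\phi},
\qquad p_k=p_{-k}\ge0,\quad\sum_kp_k=1 .
$$

Equations (1)–(3) below come from [4, 5, 7]. We include short derivations to show that they hold for the limits just defined.

The generator of the pair is $\partial_{\theta_1}+\partial_{\theta_2}+O(\sigma^2)$. Any weak limit of stationary laws as $\sigma\to0$ is therefore invariant under common rotations, and has the form $d\theta_1\,\Pi(d\phi)$. For a smooth periodic $f$, stationarity gives

$$
\mathrm E\big[\big(\Delta(\theta_1)^2-2c\Delta(\theta_1)\Delta(\theta_2)+\Delta(\theta_2)^2\big)f''(\phi)\big]=0 .
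$$

In the limit $\int(1-cg)f''\,d\Pi=0$. Hence $\Pi$ has the density

$$
P(\phi)=\frac{N}{1-cg(\phi)},\tag{1}
$$

where $N$ is a normalizing constant.

Over long windows, $n_i$ differs by at most one from $T+\sigma\int_0^T\Delta(\theta_i)\,dW_i$. The Itô isometry and Eq. (1) give

$$
\rho_\infty=c\int gP=1-N.\tag{2}
$$

Over a fixed window, the pair $(n_1,n_2)$ converges in law, with bounded fourth moments, to the counts of two noiseless oscillators whose phase difference has density $P$. Up to a constant and a common sign, each count is the indicator of an arc whose length is the distance from $T$ to the nearest integer. We may therefore assume from now on that $0<T\le\frac12$. Put

$$
d_T(\phi)=\min(|\phi|,T),\qquad m(r)=\int_{-r}^rP .
$$

Two arcs of length $T$ at distance $|\phi|$ overlap in length $T-d_T(\phi)$, so

$$
\rho_T=1-\frac{\int d_TP}{T(1-T)}=\frac1{T(1-T)}\int_0^T\big(m(r)-2r\big)\,dr.\tag{3}
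$$

We will use two immediate consequences of Eqs. (1) and (2):

$$
M:=\max P=P(0)=\frac{1-\rho_\infty}{1-c},\qquad \int\frac1P=\frac{1-cp_0}{N}\le\frac1N.\tag{4}
$$

Since $M>1$ and $1/N=\sum_{j\ge0}c^j\int g^j>1$, every PRC has $0<\rho_\infty<c$.

Both of our examples involve the wrapped Cauchy density with peak $M$,

$$
C_M(\phi)=\frac{M}{1+(M^2-1)\sin^2\pi\phi}=\operatorname{Re}\frac{1+qz}{1-qz},
\qquad z=e^{2\pi i\phi},\quad q=\frac{M-1}{M+1}.
$$

Its mass on $[-r,r]$, and the correlation that Eq. (3) assigns to it, are

$$
m_M(r)=\frac2\pi\arctan(M\tan\pi r),\qquad
R_T(M)=\frac1{T(1-T)}\int_0^T\big(m_M(r)-2r\big)\,dr.\tag{5}
$$

Both increase with $M$.

**Shifted sinusoids.** These are the nonzero multiples of $\Delta(\theta)=\xi-\sin2\pi(\theta+\theta_0)$. Here $1-g=2\sin^2\pi\phi/(1+2\xi^2)$, so

$$
P=C_M,\qquad M^2=1+\frac{2c}{(1-c)(1+2\xi^2)},\qquad \rho_T=R_T(M).\tag{6}
$$

As $\xi$ runs over $[0,\infty)$, the correlation $\rho_\infty$ runs over $[1-\sqrt{1-c^2},\,c)$. The family of [7] has $0\le\xi\le1$, with the standard type II curve at $\xi=0$ and the standard type I curve at $\xi=1$.

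**Pulses.** For $0<\beta<1$ let

$$
\Delta(\theta)=\frac{1-\beta^2}{1+2\beta\cos2\pi\theta+\beta^2}.
$$

This is a type I curve with a single peak at midcycle, which narrows as $\beta\to1$. Its Fourier coefficients are $(-\beta)^{|k|}$. With $A=4\beta^2/(1-\beta^2)^2$, we obtain

$$
g=\frac1{1+A\sin^2\pi\phi},\qquad \frac1{1-cg}=1+\frac{c}{1-c+A\sin^2\pi\phi}.
$$

Write $b=\rho_\infty$ and $M'=\sqrt{1+A/(1-c)}$. Then

$$
P=(1-b)+b\,C_{M'},\qquad M'=\frac{c(1-b)}{b(1-c)},\qquad \rho_T=b\,R_T(M').\tag{7}
$$

Every $b\in(0,c)$ is attained by exactly one pulse.

## II. Correlation transfer over long and short time scales

By Eq. (4), prescribing $\rho_\infty$ fixes the height of $P$ at the origin. By Eq. (3), $\rho_T$ depends on the mass of $P$ near the origin. Our goal is to show that a given height allows no more mass than the wrapped Cauchy density has.

Expand

$$
P=\sum_{k\in\mathbb Z}P_kz^k,\qquad \frac1P=a_0-\sum_{n\ge1}a_n(z^n+z^{-n}).
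$$

Here $P_0=1$, and $P_k=P_{-k}\ge0$ because $P=N\sum_jc^jg^j$. Also $a_n=cp_n/N\ge0$ for $n\ge1$. All the series below converge absolutely. On the closed unit disk define

$$
U(z)=\sum_{k\ge0}P_kz^k,\qquad F=2U-1 .
$$

Then $F(0)=1$, $F(1)=M$, and $\operatorname{Re}F=P$ on the unit circle.

The key observation is that the function

$$
S=\frac{|U|^2}{P}
$$

on the circle has nonnegative Fourier coefficients. To see this, write

$$
\frac UP=1-\frac1P\sum_{j\ge1}P_jz^{-j}.
$$

For $k\ge0$, the $k$th Fourier coefficient of this function is

$$
e_k=\delta_{k0}+\sum_{j\ge1}a_{k+j}P_j\ \ge0.\tag{8}
$$

Now multiply by $\overline U=\sum_{l\ge0}P_lz^{-l}$. For $n\ge0$, the $n$th coefficient of the product involves only the coefficients (8):

$$
S_n=\sum_{l\ge0}P_l\,e_{n+l}\ \ge0.\tag{9}
$$

Since $S$ is real, $S_{-n}=S_n$. It follows that $S$ is largest at $z=1$:

$$
\max S=\sum_{n\in\mathbb Z}S_n=\frac{(M+1)^2}{4M}=\frac1{1-q^2}.\tag{10}
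$$

Let $\omega=(F-1)/(F+1)$, which is holomorphic in the disk because $\operatorname{Re}F>0$. On the circle,

$$
1-|\omega|^2=\frac{4\operatorname{Re}F}{|F+1|^2}=\frac1S .
$$

By Eq. (10) and the maximum principle, $|\omega|\le q$ on the closed disk. Equivalently,

$$
F\text{ takes its values in the closed disk with diameter }[1/M,\,M].\tag{11}
$$

We now apply Littlewood's subordination argument [12]. The function $\eta=\omega/q$ maps the unit disk into itself, fixes the origin, and satisfies $F=(1+q\eta)/(1-q\eta)$. Fix $0<r<\frac12$, let $s=C_M(r)$, and consider the subharmonic function

$$
v(w)=\Big(\operatorname{Re}\frac{1+qw}{1-qw}-s\Big)_+ ,\qquad |w|\le1 .
$$

Let $V\ge v$ be the harmonic function with the same boundary values. The mean value property gives

$$
\int(P-s)_+=\int v(\eta)\le\int V(\eta)=V(0)=\int(C_M-s)_+ .\tag{12}
$$

Since $C_M\ge s$ exactly on $[-r,r]$, we conclude that

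$$
m(r)\le2rs+\int(P-s)_+\le2rs+\int(C_M-s)_+=m_M(r).\tag{13}
$$

By Eq. (3), $\rho_T\le R_T(M)$.

Suppose that equality holds for some $T$. Then $m=m_M$ on $[0,T]$, so $P=C_M$ on $[-T,T]$, and Eq. (12) is an equality for $0<r<T$. The function $v$ is not harmonic, so $v<V$ throughout the open disk. Equality in Eq. (12) thus forces $|\eta|=1$ on the circle. Hence $\eta$ is a finite Blaschke product, $P$ is real analytic, and $P=C_M$ everywhere. Then $1/P$ has no harmonics above the first, and neither has $\Delta$. Together with Eq. (6), this proves the following.

**Theorem 1.** *For every PRC, every $0<c<1$ and every $0<T\le\frac12$,*

$$
\rho_T\le R_T\Big(\frac{1-\rho_\infty}{1-c}\Big),
$$

*with equality if and only if the PRC is a shifted sinusoid. Consequently, if $1-\sqrt{1-c^2}\le b<c$, the maximum of $\rho_T$ over PRCs with $\rho_\infty=b$ is $R_T\big((1-b)/(1-c)\big)$, and one curve attains it for all $T$ simultaneously.*

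Since $R_T$ is strictly increasing, the two standard curves give the following special cases.

*Type I.* Any PRC with a larger $\rho_\infty$ than $1-\cos2\pi\theta$ has a smaller $\rho_T$ at every $T$.

*Type II.* Any PRC with a larger $\rho_T$ than $-\sin2\pi\theta$, at even one $T$, has a smaller $\rho_\infty$.

For small $c$ the threshold $1-\sqrt{1-c^2}$ is about $c^2/2$. The exact maximum is then known over nearly the whole range $0<\rho_\infty<c$.

## III. Phase synchrony

Synchrony is often measured by the order parameter $P_1=\int P(\phi)\cos2\pi\phi\,d\phi$, and clustering by the higher coefficients $P_k$. We now bound all of these, with no condition on $\rho_\infty$. Let

$$
\mu=\max_{k\ge1}P_k\in(0,1),\qquad \alpha=\sum_{n\ge1}a_n,\qquad \nu=\frac12\Big(1-\frac1M\Big)=\frac q{1+q}.
$$

Evaluating $1/P$ at $\phi=0$ gives $a_0-2\alpha=1/M$. The identity $\int P\cdot(1/P)=1$ gives $a_0-2\sum_{n\ge1}a_nP_n=1$. Combining these with the bound $a_0\le1/N$ from Eq. (4), we have

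$$
\sum_{n\ge1}a_nP_n=\alpha-\nu,\qquad 2\alpha M\le\frac c{1-c}.\tag{14}
$$

We therefore seek a lower bound on $\alpha M$ in terms of $\mu$.

Choose $k\ge1$ with $P_k=\mu$. Then $\int(1-\mu z^k)U=1$ and $\int|1-\mu z^k|^2P=1-\mu^2$. The Cauchy–Schwarz inequality gives $\int S\ge1/(1-\mu^2)$. Comparing with Eq. (10), we find $q\ge\mu$, and hence

$$
M\ge\frac{1+\mu}{1-\mu},\qquad \alpha\ge\nu\ge\frac{\mu}{1+\mu}.\tag{15}
$$

Next define, for $n\ge1$,

$$
X_n=\sum_{k=0}^{n-1}P_kP_{n-k},\qquad
Y_n=X_n+2\sum_{0\le l<k<n}P_lP_{n-k}.
$$

Substituting Eq. (8) into Eq. (9) yields

$$
\sum_{n\ge1}a_nX_n=\int S-1\ge\frac{\mu^2}{1-\mu^2},\qquad
\sum_{n\ge1}a_nY_n=\max S-1=\frac{M-1-2\nu}4 .
$$

The square $X_n^2$ is obtained from $Y_n$ by multiplying each term $P_lP_{n-k}$, with $l\le k$, by $P_kP_{n-l}$. This factor is at most $\mu^2$ unless $l=k=0$. In that case the term is $P_n$ and the factor is at most $\mu$. Therefore

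$$
X_n^2\le\mu^2Y_n+\mu(1-\mu)P_n .
$$

Put $\alpha_*=\mu/(1-\mu^2)$. From $(\sum a_nX_n)^2\le\alpha\sum a_nX_n^2$ and Eq. (14),

$$
4\alpha_*^2\le\alpha(M-1-2\nu)+\frac{4(1-\mu)}{\mu}\,\alpha(\alpha-\nu).
$$

The right side decreases in $\nu$, so we may replace $\nu$ by $\mu/(1+\mu)$. Rearranging gives

$$
\begin{aligned}
\alpha M&\ge4\alpha_*^2+\frac{5-\mu}{1+\mu}\,\alpha-\frac{4(1-\mu)}{\mu}\,\alpha^2\\
&=\frac{\mu}{(1-\mu)^2}+\frac{4(1-\mu)}{\mu}\,(\alpha_*-\alpha)\Big(\alpha-\frac{\mu}{4(1+\mu)}\Big).
\end{aligned}
$$

If $\alpha\le\alpha_*$, the last term is nonnegative by Eq. (15), so $\alpha M\ge\mu/(1-\mu)^2$. If $\alpha>\alpha_*$, the same conclusion follows directly from the bound on $M$ in Eq. (15). Equation (14) now gives $c\ge2\mu/(1+\mu^2)$, which we solve for $\mu$.

**Theorem 2.** *For every PRC, every $0<c<1$ and every $k\ge1$,*

$$
P_k\le\frac{1-\sqrt{1-c^2}}{c}.
$$

By Eq. (6), the curve $-\sin2\pi\theta$ attains this bound for $k=1$. It is thus a global maximizer of the order parameter at every input correlation.

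## IV. Short time scales

We return to spike counts and allow any value $b=\rho_\infty\in(0,c)$. When $b<1-\sqrt{1-c^2}$, the bound of Theorem 1 is not attained. The additional obstruction is the second part of Eq. (4), which forces a mass of about $N=1-b$ to stay away from the origin. For a pulse this mass is the flat term in Eq. (7). We will show that no PRC can use the remaining mass much better than a pulse does.

Let $\delta=T^{1/3}$, and assume for now that $\delta\le\frac12$. Let $M'=cM/b$, as in Eq. (7). We claim that every PRC satisfies

$$
m(r)\le b\,m_{M'}(r)+17\delta,\qquad 0<r\le T.\tag{16}
$$

We have $\min(P,2N)\ge2N-N^2/P$, so Eq. (4) gives $\int\min(P,2N)\ge N$. Since $4r\le\delta$,

$$
\int_{|\phi|>r}\min(P,2N)\ge N-\delta.\tag{17}
$$

In particular $m(r)\le b+\delta$. Also $m(r)\le2rM$. These bounds prove Eq. (16) if $b\le\delta$ or $M\le\delta^{-2}$, so suppose that $b>\delta$ and $M>\delta^{-2}$.

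By Eq. (11), the function $\zeta=M/F-1$ has nonnegative real part on the closed disk, and $\zeta(0)=M-1$. Set

$$
y=\frac{\pi rM}{b},\qquad s=\frac M{1+y^2},\qquad f(t)=\Big(\frac M{1+t^2}-s\Big)_+ ,
$$

$$
\gamma=\frac1{\pi M}\int_{-y}^yf(t)\,dt=\frac2\pi\Big(\arctan y-\frac y{1+y^2}\Big)\in(0,1).
$$

Let

$$
G(w)=\frac1\pi\int_{-y}^yf(t)\,\frac{\operatorname{Re}w}{|w-it|^2}\,dt
$$

be the Poisson integral of $f$ in the right half-plane, extended continuously to the boundary. Comparing boundary values of bounded harmonic functions shows that $G(w)\ge\operatorname{Re}[M/(1+w)]-s$. Thus $P\le s+G(\zeta)$ on the circle. By the mean value property,

$$
m(r)\le2rs+G(M-1)-\int_{|\phi|>r}G(\zeta).\tag{18}
$$

The middle term satisfies $G(M-1)\le\gamma M/(M-1)\le\gamma+\delta$.

It remains to bound the last integral from below. On the circle,

$$
\operatorname{Re}\zeta=\frac{MP-|F|^2}{|F|^2},\qquad |\zeta-it|=\frac{|M-(1+it)F|}{|F|}.
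$$

For $|t|\le y$ we have $|1+it|/M\le1/M+\pi r/b\le5\delta^2$. Therefore

$$
G(\zeta)\ge\gamma\,\frac{P-|F|^2/M}{(1+5\delta^2|F|)^2}\ge0 .
$$

Let $\chi=\min(1,\delta^2|F|^2)$. Then

$$
G(\zeta)\ge\frac{\gamma}{(1+5\delta)^2}\big[\min(P,2N)-2\chi\big].\tag{19}
$$

Indeed, where $\delta|F|\le1$ this follows from the preceding bound, and elsewhere the right side is negative.

We control $\chi$ as in the usual proof of Kolmogorov's weak-type inequality [13]. For $w=\delta F$,

$$
\operatorname{Re}\frac{w}{1+w}=\frac{|w|^2+\operatorname{Re}w}{1+|w|^2+2\operatorname{Re}w}\ge\min\Big(\frac{|w|^2}{1+|w|^2},\frac12\Big)\ge\frac\chi2 .
$$

The left side has mean $\delta/(1+\delta)$, so $\int\chi\le2\delta$. Equations (17) and (19) now give

$$
\int_{|\phi|>r}G(\zeta)\ge\frac{\gamma(N-5\delta)}{(1+5\delta)^2}\ge\gamma N-15\delta .
$$

Substituting into Eq. (18) and using our choice of $y$, we obtain

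$$
m(r)\le2rs+\gamma b+16\delta=\frac{2b}\pi\arctan y+16\delta .
$$

Finally, $M'\tan\pi r\ge cy$, $\arctan(cy)\ge c\arctan y$, and $1-c=N/M\le\delta$. Hence $\frac2\pi\arctan y\le m_{M'}(r)+\delta$, which proves Eq. (16).

The pulse with the same $b$ has mass at least $b\,m_{M'}(r)$ on $[-r,r]$. By Eq. (3), its correlation falls short of $\rho_T$ by at most $17\delta/(1-T)\le20\delta$. This last bound is trivial when $\delta>\frac12$, so we have the following.

**Theorem 3.** *For every $0<c<1$, every $0<T\le\frac12$, and every PRC with $\rho_\infty=b$,*

$$
\rho_T\le b\,R_T\Big(\frac{c(1-b)}{b(1-c)}\Big)+20\,T^{1/3}.
$$

*For each $b\in(0,c)$, a type I pulse with $\rho_\infty=b$ attains the first term exactly.*

We can now maximize over $b$. Put $\lambda=(1-c)/(cT)$ and $x=\pi TM'$, so that $b=\pi/(\pi+\lambda x)$. Replacing $\tan\pi r$ by $\pi r$ in Eq. (5) changes the arctangent by a factor $1+O(T^2)$, uniformly in $M'$. Hence

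$$
R_T(M')=\frac1\pi\Big(2\arctan x-\frac{\log(1+x^2)}x\Big)+O(T).
$$

Pulses realize every $x>\pi T$, and the main term is at most $T$ for smaller $x$. Thus, as $T\to0$ and uniformly in $c$,

$$
\sup_\Delta\rho_T=\Phi\Big(\frac{1-c}{cT}\Big)+O(T^{1/3}),\qquad
\Phi(\lambda)=\max_{x>0}\frac{2\arctan x-x^{-1}\log(1+x^2)}{\pi+\lambda x}.\tag{20}
$$

The same formula holds if the supremum is restricted to type I curves.

Since $\Phi(\lambda)\to1$ as $\lambda\to0$, pulses reach $\rho_T\ge\frac12$ at windows of order $1-c$ as $c\to1$. No PRC does so at windows of smaller order, because Eq. (3) gives $\rho_T\le2TM\le2T/(1-c)$. For shifted sinusoids, the same estimate and Eq. (6) give $\rho_T\le2T\sqrt{2/(1-c)}$, so they need windows of order $\sqrt{1-c}$. For example, if $T\to0$ with $1-c=T^{3/2}$, then $\rho_T\to0$ for every shifted sinusoid, while $\rho_T\to1$ for suitable type I pulses.

The advantage is already visible at moderate parameter values. At $c=0.99$ and $T=0.02$, the exact formulas (6) and (7) give:

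| PRC | $\rho_\infty$ | $\rho_T$ |
|---|---|---|
| $1-\cos2\pi\theta$ | 0.92 | 0.14 |
| $-\sin2\pi\theta$ | 0.86 | 0.24 |
| pulse, $\beta\approx0.86$ | 0.60 | 0.37 |

## V. Nearly identical inputs

Finally we fix $T$ and let $\epsilon=1-c\to0$. By Eq. (3), our task is to minimize $\int d_TP$. Write $L=\log(1/\epsilon)$. We treat all PRCs and type I PRCs together, setting

$$
J=\begin{cases}\big(\int\sqrt{d_T}\big)^2=T(1-2T/3)^2&\text{for all PRCs},\\[2pt] \int d_T=T(1-T)&\text{for type I PRCs}.\end{cases}\tag{21}
$$

For fixed $\tau\in(0,\frac12]$, comparing $\sin\pi\phi$ with $\pi\phi$ gives

$$
\int\frac{d_\tau(\phi)}{1+B\sin^2\pi\phi}\,d\phi=\frac{\log B+O(1)}{\pi^2B},\qquad B\to\infty.\tag{22}
$$

Consequently the decreasing function $\ell_\tau(M)=\int d_\tau C_M$ satisfies $\ell_\tau(M)\sim2\log M/(\pi^2M)$ as $M\to\infty$.

We begin with the lower bound. Fix $\tau<T$ and let $D=d_T-d_\tau\ge0$. Equation (13) gives

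$$
\int d_\tau P=\int_0^\tau\big(1-m(r)\big)\,dr\ge\ell_\tau(M).
$$

For any PRC, the Cauchy–Schwarz inequality and Eq. (4) give $\int DP\ge N(\int\sqrt D)^2$. For a type I PRC we have $g\ge0$, hence $P\ge N$ and $\int DP\ge N\int D$. Since $N=\epsilon M$, in either case

$$
\int d_TP\ge\ell_\tau(M)+\epsilon MJ_\tau,
$$

where $J_\tau$ is independent of the PRC and tends to $J$ as $\tau\to0$.

If $M\le\epsilon^{-1/2}$, the first term is at least $\ell_\tau(\epsilon^{-1/2})\sim\pi^{-2}\sqrt\epsilon\,L$, which is of larger order than $\sqrt{\epsilon L}$. If $M>\epsilon^{-1/2}$, then uniformly in the PRC,

$$
\int d_TP\ge(1-o(1))\frac{L}{\pi^2M}+\epsilon MJ_\tau\ge(1-o(1))\frac2\pi\sqrt{J_\tau\epsilon L}.\tag{23}
$$

We let $\tau\to0$ after $\epsilon\to0$.

To match this bound, we combine a pulse with finitely many low harmonics. Fix $u_1,\dots,u_n\ge0$ with $u=1-\sum_{k\le n}u_k>0$. Abbreviate $h=\sin^2\pi\phi$ and take

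$$
g=\sum_{k=1}^nu_k\cos2\pi k\phi+\frac{u}{1+Ah},\qquad uA=B:=\frac{L}{\pi^2J}.
$$

The Fourier coefficients $p_k$ of $g$ are nonnegative and decay exponentially. Thus $g$ is the autocorrelation of the PRC $\sum_k\sqrt{p_k}\,e^{2\pi ik\theta}$.

Let $\psi=1-\sum_{k\le n}u_k\cos2\pi k\phi$. Then $\psi\ge u$, and $1-cg\ge\epsilon+cBh/(1+Ah)$. Hence

$$
\frac1{1-cg}-\frac1{\epsilon+c\psi}=\frac{cu}{(1+Ah)(1-cg)(\epsilon+c\psi)}\le\frac1{\epsilon+cBh}.
$$

By Eq. (22) and our choice of $B$, we have $\int d_T/(\epsilon+cBh)\to J$.

For the normalizing constant, note that $1-cg\le\epsilon+(B+2n^2)h$. Integrating the reciprocal gives $N\le\sqrt{\epsilon(\epsilon+B+2n^2)}$. Therefore

$$
\int d_TP\le(1+o(1))\,\frac1\pi\sqrt{\frac{\epsilon L}{J}}\,\Big(J+\int\frac{d_T}\psi\Big).\tag{24}
$$

This matches Eq. (23) provided $\int d_T/\psi$ can be brought arbitrarily close to $J$. For type I curves we take $n=0$, so that $g$ belongs to a pulse, $\psi=1$, and $\int d_T/\psi=J$.

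For general PRCs we approximate $\psi_*=\sqrt{d_T/J}$, using a classical argument for square roots of negative definite functions. The triangle function $1-d_T/T$ has nonnegative Fourier coefficients with sum one. The function $1-\sqrt{1-x}$ has nonnegative Taylor coefficients with sum one. Their composition $1-\sqrt{d_T/T}$ therefore has nonnegative, summable Fourier coefficients. Since $\int\psi_*=1$ and $\psi_*(0)=0$, it follows that

$$
\psi_*=1-\sum_{k\ge1}u_k\cos2\pi k\phi,\qquad u_k\ge0,\quad\sum_{k\ge1}u_k=1 .
$$

Infinitely many $u_k$ are positive, because $\psi_*$ is not smooth. Truncating at $n$ therefore leaves $u>0$, and $|\psi-\psi_*|\le u\le\psi$. In particular $\psi\ge\psi_*/2$. By dominated convergence, $\int d_T/\psi\to\int d_T/\psi_*=J$ as $n\to\infty$. This completes the proof of our last result.

**Theorem 4.** *Fix $0<T\le\frac12$. As $c\to1$,*

$$
\inf_\Delta\,(1-\rho_T)\sim\frac{2\sqrt J}{\pi T(1-T)}\sqrt{(1-c)\log\frac1{1-c}},
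$$

*where $J=T(1-2T/3)^2$ if the infimum is over all PRCs, and $J=T(1-T)$ if it is over nonnegative PRCs.*

For comparison, Eqs. (6) and (22) show that the standard type II curve has

$$
1-\rho_T\sim\frac{\sqrt{1-c}}{\sqrt2\,\pi^2T(1-T)}\,\log\frac1{1-c}.
$$

Its loss exceeds the optimum by an unbounded, though slowly growing, factor. The best type I curves exceed the optimum only by the factor

$$
\frac{\sqrt{1-T}}{1-2T/3}\le\frac{3}{2\sqrt2}<1.061 .
$$

## Discussion

How far the correlations computed in [7] can be improved depends on what is held fixed. If the long-window correlation must be preserved, they cannot be improved at all: each shifted sinusoid is exactly optimal at every fixed noninteger window. The reversal between type I and type II found in [6, 7] thus compares two points on the boundary of what any PRC can achieve. The pure sinusoid is also the best curve for the order parameter.

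If some long-window correlation may be given up, the gain can be large. For highly correlated inputs, the window needed to reach a given output correlation shrinks from order $\sqrt{1-c}$ to order $1-c$. Positive PRCs achieve this, so the short-window advantage of the standard type II curve does not extend to type II curves as a class. A negative lobe is worth at most $20T^{1/3}$ in correlation, and at a fixed window it reduces the least possible loss by under six percent as $c\to1$.

Our pulses do not vanish at the spike, as neural PRCs usually do, but this matters little for narrow pulses. Subtracting the minimum value $\Delta(0)$ multiplies $1-g$ by the constant $1+O((1-\beta)^2)$. It therefore changes $P$ by a factor of the same form, uniformly in $c$ and $\phi$.

Several questions remain. For $\rho_\infty<1-\sqrt{1-c^2}$ we have found the maximum of $\rho_T$ only asymptotically, and the explicit error in Theorem 3 is informative only for very short windows. We have not estimated how weak the noise must be for a given narrow pulse, nor treated windows that grow like $\sigma^{-2}$. At positive $\sigma$, phase diffusion should limit the useful narrowness of a PRC, and it would be interesting to know the optimal width.
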